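# Exact Width Reduction of Real-Weight ReLU Networks With Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep and narrow neural networks (NNs) with rectified linear units (ReLUs) can approximate wide ones at modest cost. However, the known exact conversions need a depth exponential in the number of layers, and Vardi, Yehudai, and Shamir asked for a more efficient one. We answer their question by letting the narrow network follow a path in a decision tree equivalent to the wide one. Every ReLU network with $d$ inputs, $L$ hidden layers of width $n$, and arbitrary real weights is equal on all of $\mathbb R^d$ to a network of width $\max\{2d,d+18\}$ and depth $(nL)^{O(d)}n^{O(\log L)}$. This width is optimal for $d\ge18$. For almost all biases, width $2d+12$ and depth $d^{O(1)}n^{O(\log L)}$ suffice on bounded domains. Finally, for fixed $d$, a superpolynomial lower bound on the depth would separate arithmetic formulas from algebraic branching programs.

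## I. Introduction

Depth and width are the two basic resources of a neural network. Giving up depth can cost exponentially many neurons [1], and Lu et al. [2] asked whether giving up width can be as expensive. Vardi, Yehudai, and Shamir [3] showed that it is not, if small errors are allowed on a bounded domain.

Exact conversion is much less understood. The width of a network is the number of real values that it can remember between layers. An approximate simulation packs the leading digits of many neurons into one value, but an exact simulation cannot discard digits. Nor can it treat arbitrary real weights as bit strings. The exact construction in [3] therefore recomputes each neuron whenever it is needed. For $L$ hidden layers of width $n$, it has width $2(d+L)$ and depth $(2n)^L+2$. Its authors asked for a more efficient construction, or a lower bound excluding one.

In this paper, we approach the question through the *exact transformation of networks into decision trees* of Chang, Dahlin, Jain, and Nuzzo [4]. Along a path of their tree, the neurons become affine functions of the input, determined by the path alone. They use this to remove the hidden variables from verification problems. We use it to remove the hidden variables from the memory of the network. Our contributions are the following.

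- We convert every network with real weights into an equivalent one that keeps only its input and 16 working values. For fixed $d$, the depth is quasi-polynomial. The bound does not depend on the values of the weights.
- We prove that the resulting width on $\mathbb R^d$, which is $2d$ for $d\ge18$, cannot be lowered at any depth.
- For almost all biases, we make the depth polynomial in $d$ on bounded domains.

We do not obtain polynomial depth. For fixed $d$, the only factor in our bound that may be superpolynomial comes from the formula size of iterated matrix multiplication. We also do not bound the magnitudes of the new weights.

## II. Related Work

*Narrow networks* need width $d+1$ to approximate all continuous functions on a cube [5]. Hanin [6] represents any ReLU network exactly on a cube with width $d+3$. The depth is proportional to the number of pieces in a difference-of-convex decomposition, which can be exponential in $L$. Exact serialization of shallow networks is revisited in [7]. The closest work is [3]. As Table I shows, we remove $L$ from its width, and we improve its depth when $L$ is large compared with $d$.

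**Table I.** Exact conversions of a network with $L$ hidden layers of width $n$.

| Source | Domain | Parameters | Width | Depth |
|---|---|---|---|---|
| [6] | cube | all | $d+3$ | can be exponential in $L$ |
| [3] | $\mathbb R^d$ | all | $2(d+L)$ | $(2n)^L+2$ |
| Theorem IV.2 | $\mathbb R^d$ | all | $\max\{2d,d+18\}$ | $(nL)^{O(d)}n^{O(\log L)}$ |
| Theorem IV.2 | bounded | all | $d+17$ | $(nL)^{O(d)}n^{O(\log L)}$ |
| Theorem VI.1 | bounded | almost all biases | $2d+12$ | $d^{O(1)}n^{O(\log L)}$ |

*Decision trees* equivalent to ReLU networks appear in [8]. The pruned trees of [4] have a size bound of order $n^{dL}$ for a fixed number of outputs. We take their pre-activation functions, but generate only the path of the current input. We also allow a test to be postponed, since a continuous network cannot branch at a tie.

Several *tools* come from elsewhere. ReLU switches that emulate discontinuous choices exactly were used for refinable functions [9], [10]. Medians of shifted copies remove bad regions in [11]. The fact that a vector has few scales underlies the preprocessing of Frank and Tardos [12]. We evaluate formulas as Ben-Or and Cleve do [13]. We borrow occupied memory and restore it, as in reversible and catalytic computation [15], [16].

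## III. Preliminaries

We write $\alpha(y)=\max\{y,0\}$, $[s]=\{1,\dots,s\}$, and $\mathbf 1_E$ for the indicator of $E$. All constants in $O(\cdot)$ are absolute.

### A. Neural Networks

The *depth* of a network is its number of hidden layers, and its *width* is the size of the largest one. The output is affine in the last hidden layer.

We fix a network $\mathcal N$ computing $f:\mathbb R^d\to\mathbb R$, of depth $L$ and width at most $n$, where $n,L\ge2$. Let $D=d+1$ and $X=(x,1)\in\mathbb R^D$. We number the $s\le nL$ hidden neurons layer by layer and give the output the number $s+1$. The pre-activations then satisfy
$$g_j=a_j(X)+\sum_{i<j}w_{ji}\,\alpha(g_i),\qquad f(x)=g_{s+1}.$$
Here each $a_j$ is a linear form, and $w_{ji}=0$ unless $i$ lies in the layer before $j$.

### B. Register Programs

**Definition 1** *(Program).* A program reads $X$ and has real working registers, initially zero. It is a sequence of instructions $R\leftarrow\ell+\gamma\,\alpha(\ell')$, where $R$ is a working register, $\gamma\in\mathbb R$, and $\ell,\ell'$ are linear forms in $X$ and the registers. Its output is the final value of one register.

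**Lemma 1.** A program with $w$ registers and $M$ instructions is computed by a network of depth at most $M+1$. The width can be taken to be $\max\{2d,d+w+2\}$ on $\mathbb R^d$, and $d+w+1$ on any bounded set.

*Proof.* Choose $\kappa$ so that $\Lambda=\kappa(1+\|x\|_1)$ bounds the modulus of every input and register at all times. The first layer computes $\alpha(\pm x_i)$, so $x$ and $\Lambda$ are affine in its outputs. Each instruction then gets a layer with the neurons $\alpha(\Lambda)$, $\alpha(\ell')$, and $\alpha(y+\Lambda)=y+\Lambda$ for each input or register $y$. The updated registers are affine in these outputs. On a bounded set, take $\Lambda$ constant, and omit the first layer and the neurons $\alpha(\Lambda)$. ∎

**Lemma 2.** Suppose that $J$ programs each have at most $w$ registers and $M$ instructions, and that for every $x\in\Omega$ more than half of them output $f(x)$. Then a program with $w+4$ registers and $O(J^2(M+w))$ instructions computes $f$ on $\Omega$.

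*Proof.* Let $A_1,\dots,A_J$ be the outputs and put $\Phi(y)=\sum_j|y-A_j|$. The majority assumption and the triangle inequality give $\Phi(y)\ge\Phi(f)+|y-f|$. Hence
$$2f=\min_i\big(\Phi(A_i)+A_i\big)-\min_i\big(\Phi(A_i)-A_i\big).$$
We recompute each $A_j$ from cleared registers whenever it is needed. Four more registers store $A_i$, the partial sum for $\Phi(A_i)$, the running minimum, and the first completed minimum. ∎

### C. Arithmetic Formulas

A *formula* is a binary tree of additions and multiplications whose leaves are variables or real constants. Its *size* is its number of leaves. Let $F=F(n,L)$ be the least size of a formula for one entry of a product of $L$ matrices of variables, each $n\times n$. Splitting the product in half gives
$$F(n,L)\le(2n)^{\lceil\log_2L\rceil}.\tag{1}$$

**Theorem III.1** *(Ben-Or and Cleve [13], with Brent's balancing [14]).* For every formula $\varphi$ of size $S$, there is a sequence of $(2S)^{O(1)}$ updates of three registers whose net effect is $R_1\leftarrow R_1+\varphi R_2$. Each update has the form $R_a\leftarrow R_a\pm\xi R_b$, where $a\ne b$ and $\xi$ is a variable or a constant.

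## IV. Transformation from Wide Network to Narrow Network

We construct a program that computes $f$ with 16 registers. The following example shows how it stores a path continuously.

**Example 1.** Let $g_1=x_1$, $g_2=\alpha(g_1)-\pi x_2$, and $f=\alpha(g_2)$. At $x=(\pi+\varepsilon,1)$ with $\varepsilon$ small, the tree finds $x_1>0$ and then tests $x_1-\pi x_2=\varepsilon$.

No network can record the second outcome as $0$ or $1$ for all small $\varepsilon$. It can, however, record it as $0$ or $|\varepsilon|$. Such a weak bit can only switch numbers of order $|\varepsilon|$. The terms $x_1$ and $\pi x_2$ must therefore cancel before the bit is used. Accordingly, we decide the first neuron at scale $1$ and postpone the second to a phase at scale $|\varepsilon|$.

### A. Pre-Activation Functions

**Definition 2** *(Node).* A node is a pair $(P,U)$ of disjoint subsets of $[s]$. The neurons in $P$ are on, those in $U$ are undecided, and the others are off. The node is *valid* for $X$ if $g_i\ge0$ for all neurons that are on and $g_i\le0$ for all that are off.

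For $P\subseteq[s]$ and $i<j\le s+1$, define the linear forms and path weights
$$g_j[P]=a_j+\sum_{h\in P,\,h<j}w_{jh}\,g_h[P],\qquad c_{ji}[P]=w_{ji}+\sum_{h\in P,\,i<h<j}w_{jh}\,c_{hi}[P].$$
Both depend only on $P\cap[j-1]$. When all earlier neurons are decided, $g_j[P]$ is the pre-activation function of [4]. Fix $K\ge1$ bounding all $|c_{ji}[P]|$.

**Lemma 3.** If $P\subseteq P'$, then
$$g_j[P']=g_j[P]+\sum_{i\in P'\setminus P,\;i<j}c_{ji}[P']\,g_i[P].\tag{2}$$
If $(P,U)$ is valid for $X$, then
$$g_j=g_j[P](X)+\sum_{i\in U,\;i<j}c_{ji}[P]\,\alpha(g_i),\tag{3}$$
$$|g_j-g_j[P](X)|\le(1+K)^s\max_{i\in U,\;i<j}|g_i[P](X)|,\tag{4}$$
where an empty maximum is zero.

*Proof.* By induction on $j$, the system $y_j=\sum_{i<j}w_{ji}(\mathbf 1_{i\in Q}\,y_i+\delta_i)$ has the unique solution $y_j=\sum_{i<j}c_{ji}[Q]\delta_i$.

For (2), take $Q=P'$, $y_j=g_j[P']-g_j[P]$, and $\delta_i=\mathbf 1_{i\in P'\setminus P}\,g_i[P]$. For (3), take $Q=P$, $y_j=g_j-g_j[P](X)$, and $\delta_i=\alpha(g_i)-\mathbf 1_{i\in P}\,g_i$. By validity, this $\delta_i$ vanishes outside $U$.

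Finally, let $\mu$ be the maximum in (4). By (3), $|y_h|\le K\sum_{i<h}(\mu+|y_i|)$ for $h\le j$. Induction gives $\mu+|y_h|\le(1+K)^{h-1}\mu$. ∎

### B. Split Rules With Postponement

A *sweep* with tolerance $\tau\ge0$ updates a node $(P,U)$ as follows. For $j=1,\dots,s$, it tests the value $v=\mathbf 1_{j\in U}\,g_j[P](X)$ at the current node and applies one of three rules.

1. *Rule 1 (Switch On).* If $v>\tau$, move $j$ from $U$ to $P$.
2. *Rule 2 (Switch Off).* If $v<-\tau$, remove $j$ from $U$.
3. *Rule 3 (Postpone).* Otherwise, leave the node unchanged.

The *run* with parameter $\theta>0$ starts at $(P_1,U_1)=(\emptyset,[s])$ and has $D$ phases. Put
$$u_{k,j}=\mathbf 1_{j\in U_k}\,g_j[P_k](X),\qquad T_k=\sum_{j=1}^s|u_{k,j}|,\qquad\tau_k=\theta T_k .$$
Phase $k$ is a sweep with tolerance $\tau_k$, leading from $(P_k,U_k)$ to $(P_{k+1},U_{k+1})$. We denote its tested values by $v_{k,j}$. The form $g_j[P]$ does not change in the remainder of a sweep once $j$ has been tested, so
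$$|u_{k+1,j}|\le\tau_k,\qquad T_{k+1}\le s\tau_k.\tag{5}$$

We now fix the constants, none of which depends on $X$. Let $\mathcal A$ be the finite set consisting of the coordinate form $X_D$ and all forms $\sum_{j\le s}\epsilon_jg_j[P]$ with $P\subseteq[s]$ and $\epsilon\in\{-1,0,1\}^s$. Choose $C\ge1$ to bound the $\ell_1$-norm of the coefficients whenever a member of $\mathcal A$ is expanded in linearly independent members of $\mathcal A$. Set
$$p=2sD,\quad G=3Ks,\quad\lambda=6(2G+1),\quad\Gamma=\max\{(1+K)^s,\ \lambda+2G\},$$
and fix any
$$0<\theta_0\le\min\{1/(2C),\ 5^{-p}/(48G)\}.$$

**Definition 3** *(Clear Parameter).* A number $\theta\in(0,\theta_0]$ is clear for $X$ if no $a,a'\in\mathcal A$ satisfy $\theta|a'(X)|<|a(X)|<\Gamma\theta|a'(X)|$.

**Lemma 4.** Let $\Theta=\{\theta_0(2\Gamma C^2)^{-i}:i=0,\dots,2D^2\}$. For every $X$, more than half of the members of $\Theta$ are clear.

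*Proof.* Scan the nonzero forms of $\mathcal A$ in nondecreasing order of $|a(X)|$, and keep each one that is independent of those already kept. At most $D$ are kept. Let $\mu_1,\mu_2,\dots$ be their moduli at $X$.

Every scanned form $a$ is in the span of the forms kept up to and including its turn. If the last of these has modulus $\mu_i$, then $\mu_i\le|a(X)|\le C\mu_i$. Thus all positive finite ratios $|a(X)|/|a'(X)|$ lie in at most $D^2$ intervals $[\mu_i/(C\mu_j),\,C\mu_i/\mu_j]$.

Points in different windows $(\theta,\Gamma\theta)$, $\theta\in\Theta$, differ by a factor greater than $C^2$. Each interval therefore meets at most one window, and at most $D^2$ parameters fail to be clear. ∎

**Lemma 5.** A sweep preserves validity if no tested value has modulus in $(\tau,\Gamma\tau)$. If $\theta$ is clear for $X$, then $f(x)=g_{s+1}[P_{D+1}](X)$.

*Proof.* When $j$ is tested, every undecided $i<j$ has $|g_i[P](X)|\le\tau$. If Rule 1 or 2 applies, then $|v|\ge\Gamma\tau$, whereas $|g_j-v|\le\Gamma\tau$ by (4). Hence $g_j$ has the sign of $v$ or is zero, and the new node is valid.

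Both $v_{k,j}$ and $T_k$ are values at $X$ of forms in $\mathcal A$. For clear $\theta$, all nodes of the run are therefore valid.

Let $E_k$ be the span of the forms $g_j[P_k]$, $j\in U_k$. By (2), $E_{k+1}\subseteq E_k$. Suppose that equality holds. Write $T_k=a(X)$ with $a\in\mathcal A\cap E_k$, and expand $a$ in a basis chosen among the $g_j[P_{k+1}]$, $j\in U_{k+1}$. By (5), $T_k\le C\theta T_k\le T_k/2$, so $T_k=0$.

Since $\dim E_1\le D$, either $T_k=0$ for some $k\le D$, or $E_{D+1}=\{0\}$. In both cases $T_{D+1}=0$, using (5) in the first. Now apply (4) with $j=s+1$. ∎

### C. Storing and Using a Path

The *transcript* of a run is a string of $p$ bits, with positions $b(k,j,\pm)\in[p]$. The bit at $b(k,j,\pm)$ is $1$ exactly when $\pm v_{k,j}>\tau_k$. Bits of tests not yet made are zero, and $\sigma^k$ denotes the transcript after phase $k$. The current transcript $\sigma$ gives
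$$\mathbf 1_{j\in P}=\sum_h\sigma_{b(h,j,+)},\qquad\mathbf 1_{j\in U_k}=1-\sum_{h<k}\big(\sigma_{b(h,j,+)}+\sigma_{b(h,j,-)}\big).\tag{6}$$

Let $m_{ji}[P]$ equal $\mathbf 1_{i\in P}\,c_{ji}[P]$ for $i<j$, $1$ for $i=j$, and $0$ for $i>j$. Then $|m_{ji}[P]|\le K$. With $P$ the current set at the test, (2) gives
$$v_{k,j}=\sum_{i=1}^s\mathbf 1_{j\in U_k}\,m_{ji}[P]\,u_{k,i},\qquad u_{k+1,j}=\sum_{i=1}^s\mathbf 1_{j\in U_{k+1}}\,m_{ji}[P_{k+1}]\,u_{k,i}.\tag{7}$$
For clear $\theta$, Lemma 5 and (2) also give
$$f(x)=a_{s+1}(X)+\sum_{k=1}^D\sum_{i=1}^sm_{s+1,i}[P_{k+1}]\,u_{k,i}.\tag{8}$$

Each $c_{ji}[P]$ is zero or an entry of a product of at most $L$ weight matrices, with some columns multiplied by indicators $\mathbf 1_{h\in P}$. By (6), every coefficient in (7) and (8) is thus a formula of size $O(DF)$ in the transcript bits.

We store the transcript in a way that tolerates a small error. Put $\langle\sigma\rangle=\sum_{b=1}^p5^{-b}\sigma_b$ and
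$$\operatorname{step}(y,\tau)=\alpha(3y-\tau)-\alpha(3y-2\tau).$$
For $\tau\ge0$, this is $0$ when $y\le\tau/3$ and $\tau$ when $y\ge2\tau/3$.

**Definition 4** *(Stored Transcript).* A pair $(t,z)$ *holds* $\sigma$ if $t\ge0$ and $|z-t\langle\sigma\rangle|\le5^{-p}t/12$.

**Lemma 6.** Let $\varphi$ be a formula of size $S$ in $p$ bits, and let $H>0$. There is a sequence of $p(2S)^{O(1)}$ instructions that reads $t,z,y$ and computes $\varphi(\sigma)y$ exactly whenever $(t,z)$ holds $\sigma$ and $|y|\le Ht$. It writes only to five scratch registers and ignores their initial contents.

*Proof.* With $\tau=t/5$, we have $|z-\sigma_1\tau|\le\tau/4+\tau/12=\tau/3$. Thus $\operatorname{step}(z,\tau)=\sigma_1\tau$. Subtract this from a copy of $z$ and repeat with $\tau/5$, and so on. Two scratch registers and $O(p)$ instructions thereby produce $\beta=\sigma_bt$ for any given $b$.

In the other three registers, run the updates of Theorem III.1 from $(0,y,0)$. Every intended intermediate value $R$ is $y$ times a function of $\sigma$. Since there are finitely many $\sigma$, we have $|R|\le H't$ for a constant $H'$. Multiplication by a bit is then performed by the identity
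$$\sigma_bR=\alpha\big(R-H'(t-\beta)\big)-\alpha\big(-R-H'(t-\beta)\big).$$
Multiplication by a constant is linear. ∎

### D. Transformation Procedure

Evaluating (7) recursively would occupy new registers in each of the $D$ phases. However, by (5), the data of a later phase are tiny on the scale of an earlier one. The earlier phase can work on top of them, treat them as error, and restore them afterwards.

We therefore use only two *banks* of three registers, one for odd and one for even phases. Within a procedure with index $k$, we write $(t,z,r)$ for the bank of phase $k$ and $(t',z',r')$ for the other bank.

A *shear* adds to one bank register a function of $X$ and the other five. The procedures Add, Comb, and Load in Algorithm 1 expand into sequences of shears. Each such procedure $\Pi$ has an inverse $\Pi^{-1}$, obtained by reversing the order and the signs. Products with a formula are computed by Lemma 6 with $H=4$.

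---

**Algorithm 1.** Narrow evaluation with parameter $\theta$.

**Add**$(1,j)$: $r\leftarrow r+a_j(X)$.

**Comb**$(k,\varphi)$, where the formulas $\varphi_1,\dots,\varphi_s$ are evaluated on the transcript in $(t,z)$:

- For $i=1,\dots,s$: $\ r'\leftarrow r'-\varphi_ir$; Add$(k,i)$; $\ r'\leftarrow r'+\varphi_ir$; Add$(k,i)^{-1}$.

**Load**$(k)$:

1. For $i=1,\dots,s$: Add$(k,i)$; $\ t\leftarrow t+|r|$; Add$(k,i)^{-1}$.
2. If $k>1$: Load$(k-1)$; $\ z\leftarrow z+\langle\sigma'\rangle t$; Load$(k-1)^{-1}$. Here $\sigma'$ is the transcript in $(t',z')$.
3. For $j=1,\dots,s$, with $\varphi_i=\mathbf 1_{j\in U_k}m_{ji}[P]$:
   - Comb$(k,\varphi)$;
   - $z\leftarrow z+\sum_\pm5^{-b(k,j,\pm)}\operatorname{step}(\pm r',\lambda\theta t)/(\lambda\theta)$;
   - Comb$(k,\varphi)^{-1}$.

**Add**$(k+1,j)$, with $\varphi_i=\mathbf 1_{j\in U_{k+1}}m_{ji}[P]$:

- Load$(k)$; Comb$(k,\varphi)$; Load$(k)^{-1}$.

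**Main**$(\theta)$, with $\varphi_i=m_{s+1,i}[P]$:

1. $A\leftarrow a_{s+1}(X)$.
2. For $k=1,\dots,D$: clear both banks; Load$(k)$; Comb$(k,\varphi)$; $\ A\leftarrow A+r'$.
3. Output $A$.

---

Before stating the equivalence result, we determine the effect of each procedure. Let $\omega\in\mathbb R^6$ denote the state of the banks at the start of a call, and let $\|\omega\|$ be its maximum norm.

**Lemma 7.** Let $\theta$ be clear for $X$ and let $1\le k\le D$. In each case below, the procedure changes only the stated bank registers.

(a) If $k=1$ or $\|\omega\|\le G\tau_{k-1}$, then Add$(k,i)$ adds $u_{k,i}$ to $r$.

(b) Suppose that $T_k/2\le t\le3T_k/2$, that $(t,z)$ holds $\sigma$, that $|r|,|t'|,|z'|,|r'|\le2G\tau_k$, and that all $|\varphi_i(\sigma)|\le K$. Then Comb$(k,\varphi)$ adds $\sum_i\varphi_i(\sigma)u_{k,i}$ to $r'$.

(c) If $\|\omega\|\le2G\tau_k$, then Load$(k)$ replaces $(t,z)$ by
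$$\hat t=t+\sum_i|r+u_{k,i}|,\qquad\hat z=z+\hat t\,\langle\sigma^k\rangle.$$
Moreover, $T_k/2\le\hat t\le3T_k/2$, and $(\hat t,\hat z)$ holds $\sigma^k$.

*Proof.* Statement (a) for $k=1$ is immediate. We assume (a) for $k$ and, if $k>1$, (c) for $k-1$. We prove (b) and (c) for $k$, and then (a) for $k+1$.

Put $\varepsilon=2G\tau_k$. The choice of $\theta_0$ gives
$$\varepsilon\le5^{-p}T_k/24,\qquad(s+1)\varepsilon\le T_k/2.\tag{9}$$

We use two observations. First, for $k>1$, (5) gives $3KT_k\le G\tau_{k-1}$. Hence the induction hypotheses apply to every state of norm at most $3KT_k$.

Second, suppose that $\Pi$ adds the same vector $\Delta$ to two states $\omega$ and $\omega^*$. Then $\Pi^{-1}$ maps $\omega^*+\Delta$ to $\omega^*$. For each inverse call, we apply this with $\omega$ the state before the matching forward call, and $\omega^*$ that state altered by the step between the two calls.

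*Proof of (b).* In round $i$, the two products have the arguments $r$ and $r+u_{k,i}$, where $r$ is the initial value. Their moduli are at most $\varepsilon+T_k\le4t$, so Lemma 6 applies. The round adds
$$-\varphi_ir+\varphi_i(r+u_{k,i})=\varphi_iu_{k,i}$$
to $r'$. Throughout, $|r'|\le\varepsilon+KT_k+K\varepsilon\le3KT_k$, and $|z|\le t\le3KT_k$. Thus (a) applies to every forward call, and every inverse call restores $r$.

*Proof of (c), Step 1.* We have $|t|\le T_k+(s+1)\varepsilon\le3T_k/2$ throughout, so (a) applies. The step replaces $t$ by $\hat t$ and changes nothing else. Also $|\hat t-T_k|\le(s+1)\varepsilon\le T_k/2$. The initial value $z_0$ of $z$ satisfies $|z_0|\le\varepsilon\le5^{-p}\hat t/12$ by (9). Hence $(\hat t,z_0+\hat t\langle\sigma\rangle)$ holds $\sigma$ for every $\sigma$.

*Step 2.* For $k=1$ this step is skipped, and the transcript is $\sigma^0=0$. For $k>1$, (c) for $k-1$ shows that after the call $(t',z')$ holds $\sigma^{k-1}$ and $t'\ge T_{k-1}/2$. Since $T_k\le s\theta T_{k-1}\le T_{k-1}$, we have $\hat t\le3t'$. Lemma 6 therefore gives $z=z_0+\hat t\langle\sigma^{k-1}\rangle$, which has modulus at most $3KT_k$. The effect of Load$(k-1)$ depends only on the primed bank, so its inverse restores that bank.

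*Step 3.* Suppose that $z=z_0+\hat t\langle\sigma\rangle$, where $\sigma$ is the transcript just before test $j$. By (b) and (7), the call to Comb leaves $|r'-v_{k,j}|\le\varepsilon$. Fix a sign. If $\pm v_{k,j}\le\tau_k$, then
$$\pm r'\le(2G+1)\tau_k\le\lambda\theta\hat t/3.$$
Otherwise, $\pm v_{k,j}\ge\Gamma\tau_k$ because $\theta$ is clear, and
$$\pm r'\ge(\Gamma-2G)\tau_k\ge\lambda\tau_k\ge2\lambda\theta\hat t/3.$$
The update of $z$ thus records exactly the two bits of test $j$. The coefficients $\varphi_i$ do not depend on these bits, so the inverse call restores $r'$. Induction on $j$ proves (c).

*Proof of (a) for $k+1$.* Let $\|\omega\|\le G\tau_k$. By (c), (b), and (7), the first two calls load $\sigma^k$ and add $u_{k+1,j}$ to $r'$, which is the third register of the bank of phase $k+1$. By (5), the state $\omega$ with this addition has norm at most $2G\tau_k$. The effect of Load$(k)$ does not depend on $r'$, so its inverse restores $(t,z)$. ∎

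The argument includes the case $T_k=0$, in which all registers in (b) and (c) are zero.

**Theorem IV.1.** The program obtained by applying Lemma 2 to the programs Main$(\theta)$, $\theta\in\Theta$, outputs $f(x)$ for every $x\in\mathbb R^d$.

*Proof.* Let $\theta$ be clear for $X$. By Lemma 7(c) and (b), round $k$ of Main$(\theta)$ adds the $k$-th inner sum of (8) to $A$. The output is therefore $f(x)$. By Lemma 4, more than half of the parameters are clear. ∎

### E. Transformation Complexity

**Theorem IV.2.** Let $\mathcal N$ be a ReLU network with $d$ inputs, depth $L$, width at most $n$, and arbitrary real weights and biases. It is equal on $\mathbb R^d$ to a ReLU network of width at most $\max\{2d,d+18\}$ and depth at most
$$(6nL)^{2d}\,\big(dnL\,F(n,L)\big)^{O(1)}\ \le\ (nL)^{O(d)}\,n^{O(\log L)}.\tag{10}$$
On any bounded set, width $d+17$ suffices with the same depth.

*Proof.* Main$(\theta)$ uses six bank registers, five scratch registers, and $A$. Lemma 2 adds four, for a total of 16. Lemma 1 gives the widths.

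Let $N_k$ be the largest number of shears in Add$(k,\cdot)$ or Load$(k-1)$, with $N_1=1$. Then Comb$(k,\cdot)$ has at most $4sN_k$ shears, and Load$(k)$ has at most
$$3sN_k+3N_k+s(8sN_k+1)\le15s^2N_k.$$
Hence $N_{k+1}\le34s^2N_k$, and each round of Main has at most $(34s^2)^{D}$ shears.

By Lemma 6, a shear takes $(dsF)^{O(1)}$ instructions. There are $D$ rounds, and Lemma 2 contributes a factor $O(D^4)$. This proves the first bound in (10). The second follows from (1). ∎

## V. Limits of Width Reduction

On a cube, width $d+1$ is necessary even for approximation [5], so $d+17$ is optimal up to an additive constant. On $\mathbb R^d$, the next result shows that our width is exactly optimal for $d\ge18$. Its counting step is the one used for injective layers in [17].

**Theorem V.1.** For every $d$, some ReLU network is not equal on $\mathbb R^d$ to any network whose first hidden layer has fewer than $2d$ neurons.

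*Proof.* Choose $\delta>0$ so that the unit vectors at distance less than $2\delta$ from a hyperplane through the origin form less than a $1/(2d)$ fraction of the sphere. Taking the maximum of $e^\top x$ over a fine finite net of unit vectors $e$, we obtain a ReLU network function $f$ with
$$\|x\|_2/\sqrt{1+\delta^2}<f(x)\le\|x\|_2\qquad(x\ne0).$$

Consider a first layer with at most $2d-1$ neurons. Those with zero weight vector are constant and can be ignored. Some unit vector $u$ satisfies $|w^\top u|\ge2\delta\|w\|_2$ for all remaining weight vectors $w$. Replacing $u$ by $-u$ if necessary, at most $d-1$ of them have $w^\top u>0$. Choose a unit vector $v$ orthogonal to these, with $u^\top v\ge0$.

For large $\rho$, all the remaining neurons are off at both $\rho u$ and $\rho(u+\delta v)$. The first layer thus has the same output at the two points. However, $\|u+\delta v\|_2^2\ge1+\delta^2$, so $f(\rho(u+\delta v))>\rho\ge f(\rho u)$. ∎

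The first bound in (10) also limits the depth lower bounds that one can expect.

**Corollary V.2.** Fix $d$. If exact conversion to width $\max\{2d,d+18\}$ requires depth superpolynomial in $nL$, then iterated matrix multiplication has no arithmetic formulas of polynomial size over $\mathbb R$.

*Proof.* If $F(n,L)$ is polynomially bounded, then so is the first bound in (10). ∎

The conclusion is the separation of formulas from algebraic branching programs, which to our knowledge remains open.

## VI. Case Studies

### A. Networks With Generic Biases

The factor $(6nL)^{2d}$ pays for inputs at which many neurons nearly vanish together. For almost all biases, at most $d$ of them can do so.

**Theorem VI.1.** Fix the weights of $\mathcal N$. For every vector of biases outside a finite union of hyperplanes, and every bounded set $\Omega$, the network is equal on $\Omega$ to one of width $2d+12$ and depth $d^{O(1)}n^{O(\log L)}$.

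*Proof.* Let $B\in\mathbb R^s$ be the hidden biases. For fixed $P$, the vector $(g_j[P](X))_{j\le s}$ equals $Mx+NB$, where $M$ and $N$ do not depend on $B$, and $N$ is triangular with unit diagonal.

For each $J\subseteq[s]$ of size $d+1$, choose $y\ne0$ supported on $J$ with $y^\top M=0$. Then $y^\top N\neq0$, and we exclude the hyperplane $y^\top NB=0$. For all remaining $B$ and all $x$,
$$\max_{j\in J}|g_j[P](X)|\ge|y^\top NB|/\|y\|_1>0.$$
Take $\theta_0$ smaller than these finitely many bounds. By Lemmas 2 and 4, it suffices to give, for each $\theta\in\Theta$, a program that is correct whenever $x\in\Omega$ and $\theta$ is clear.

The program performs one sweep from $(\emptyset,[s])$ with tolerance $\theta$, storing the transcript in $(1,z)$. It computes each tested value
$$v=g_j[P](X)=a_j(X)+\sum_{i<j}m_{ji}[P]\,a_i(X)$$
by Lemma 6, and records the bits $\operatorname{step}(\pm v,3\theta)/(3\theta)$. Since $X_D\in\mathcal A$, no tested value has modulus in $(\theta,\Gamma\theta)$. The bits are therefore correct, and the final node $(P,U)$ is valid by Lemma 5. The choice of $\theta_0$ gives $|U|\le d$.

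The program now stores the outputs of the undecided neurons in registers $Y_1,\dots,Y_d$. With $\nu_i=\sum_{h\le i}\mathbf 1_{h\in U}$, the formula
$$\chi_{iq}=\mathbf 1_{i\in U}\prod_{q'\in[d]\setminus\{q\}}\frac{\nu_i-q'}{q-q'}$$
indicates that $i$ is the $q$-th element of $U$. For $j=1,\dots,s+1$, compute
$$v\leftarrow g_j[P](X)+\sum_{q=1}^d\Big(\sum_{i<j}\chi_{iq}\,c_{ji}[P]\Big)Y_q .$$
If $j\le s$, then replace $v$ by $\alpha(v)$ and add $\chi_{jq}v$ to each $Y_q$. By (3) and induction on $j$, the displayed value is $g_j$. The last one is $f(x)$.

All multiplied values are bounded on $\Omega$, so Lemma 6 applies with $t=1$ and a suitable $H$. The program has $(dsF)^{O(1)}$ instructions. It uses $z$, $v$, the $Y_q$, and five scratch registers, so $d+7$ in all. Lemmas 2 and 1 give width $2d+12$, and (1) gives the depth. ∎

### B. Discrete-Action Controllers

The controllers of [4] choose the largest of $N_a$ network outputs. Since our program never modifies its input, it can compute the outputs one after another and keep them in $N_a-1$ further registers. The resulting network has width $\max\{2d,d+N_a+17\}$ and depth $O(N_a)$ times the bound (10). Its outputs equal the original ones. Under the same tie-breaking rule, it selects the same action in every state, including states on decision boundaries.

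## VII. Conclusion

By storing a path of the equivalent decision tree in place of the hidden neurons, we converted ReLU networks with arbitrary real weights into equivalent networks whose width on $\mathbb R^d$ is optimal for $d\ge18$. For fixed input dimension, the depth drops from exponential to quasi-polynomial. Two questions remain: whether the factor exponential in $d$ is needed for degenerate real weights, and whether preprocessing those weights can avoid the formula cost of matrix products.
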